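# Short cycles bias the assignment problem for anticorrelated random matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the assignment problem with distances $d_{ij}=R_{ij}+\lambda R_{ji}$, where the $R_{ij}$ are independent and uniform and $\lambda\in[-1,0)$ is fixed. Esteve and Falceto argued that, up to exponentially small corrections, the optimal permutation is uniform among those without 1-cycles or 2-cycles. We prove that the error in total variation has exact order $N^{-2}$. No finite number of cycle weights restores exponential accuracy: for fixed $K\ge2$, the best approximation that depends only on the numbers of cycles of length at most $K$ has error of exact order $N^{-\lceil (K+1)/2\rceil}$. The optimal assignment is a traveling salesman tour with probability $e^{3/2}N^{-1}(1+\gamma N^{-2}+o(N^{-2}))$, where $\gamma>0$. The same statements hold for antisymmetric matrices with uniform entries, and for these $\gamma=\frac{13}2-4\zeta(2)+\frac32\zeta(4)$.

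---

Given distances $d_{ij}$ between $N$ cities, the assignment problem asks for the permutation $\sigma\in S_N$ that minimizes $\sum_i d_{i,\sigma(i)}$. The traveling salesman problem asks for the minimum among permutations with a single cycle. The first is solvable in polynomial time and the second is NP-hard, so one would like to know how near $\sigma$ comes to being a tour. We write $p_k$ for the number of $k$-cycles of a permutation, $n_c$ for its total number of cycles, and $P_N$ for the probability that $\sigma$ is a tour.

Most work on random instances concerns the optimal length. Its limit was predicted by Mézard and Parisi [3] and established by Aldous, Wästlund and Salez [4–6]. Mordant recently proved a central limit theorem for it [7], and Frieze and Sorkin compared it with the length of the best tour [8]. When the entries are independent and identically distributed, $\sigma$ itself is uniform by symmetry. Esteve and Falceto [1] broke this symmetry by taking

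$$d_{ij}=R_{ij}+\lambda R_{ji}\quad(i\ne j),\qquad d_{ii}=\infty, \tag{1}$$

with $R_{ij}$ independent and uniform on $[0,1]$. For $\lambda<0$ they found that 2-cycles are exponentially rare. Since no other cycle uses two dependent entries, they took $\sigma$ to be uniform on $\mathcal D=\{\pi\in S_N:p_1=p_2=0\}$, up to exponentially small errors. The uniform law on $\mathcal D$ gives

$$P_N\simeq\frac{e^{3/2}}N,\qquad \langle n_c\rangle=H_N-\frac32+\frac2N-\frac3{2N^2}+O(N^{-3}), \tag{2}$$

where $H_N$ is the harmonic number and the error in the first formula is superexponentially small. Eleven coefficients of the second expansion are listed in [1]. In [2] the same authors proposed that, for large $N$, the probability of a permutation depends only on $p_1$ and $p_2$.

Here we determine how accurate any description of this kind can be. The obstruction is that the chance of being optimal depends on a permutation's competitors as well as on its own entries. Exchanging the successors of two cities leads out of $\mathcal D$ exactly when they are one or two steps apart on a cycle. So $\pi\in\mathcal D$ has $\binom N2-2N+3p_3+2p_4$ neighbors in $\mathcal D$, which suggests that 3-cycles and 4-cycles are disfavored. We show that they are, and that every fixed cycle length carries a bias of its own.

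We work with the following ensembles. The diagonal is infinite. The pairs $(d_{ij},d_{ji})$, $i<j$, are independent copies of a real exchangeable pair whose law does not depend on $N$. After a constant is added to all entries, they are nonnegative and satisfy:

**(H)** For some $t_0,c>0$ and $\nu\in\{1,2\}$, we have $\max(d_{ij},d_{ji})\ge t_0$ almost surely, and on $[0,t_0)$ the law of $d_{ij}$ has density $c\,t^{\nu-1}(1+O(t))$.

For $-1\le\lambda<0$, adding $|\lambda|$ to (1) gives $R_{ij}+|\lambda|(1-R_{ji})$. This has density $t/|\lambda|$ on $[0,|\lambda|)$, and two transposed entries add up to at least $2|\lambda|$. Thus (H) holds with $\nu=2$. An antisymmetric matrix with entries uniform on $[-1,1]$ satisfies (H) with $\nu=1$. Ties between optimal permutations are broken uniformly at random.

**Theorem 1.** *Assume (H). There are constants $a_3,a_4,\ldots>0$, depending only on $\nu$, with the following property. Fix $k\ge3$ and put $\ell=\lceil k/2\rceil$. If $\pi$ has two cycles, of lengths $k$ and $N-k$, and $\pi_*$ is a tour, then*

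$$\frac{\mathbb P(\sigma=\pi)}{\mathbb P(\sigma=\pi_*)}=1-(-1)^\ell\,\frac{a_k+o(1)}{N^{\ell}} .$$

**Theorem 2.** *Assume (H) and fix $K\ge2$. Let $\Delta_K$ be the least total variation distance between the law of $\sigma$ and a law on $S_N$ whose weights depend only on $N,p_1,\dots,p_K$. Then*

$$\Delta_K=\Theta\big(N^{-\lceil (K+1)/2\rceil}\big).$$

*The distance to the uniform law on $\mathcal D$ is $\Theta(N^{-2})$. With $\gamma=a_3/3+a_4/4>0$,*

$$P_N=\frac{e^{3/2}}N\Big(1+\frac{\gamma+o(1)}{N^2}\Big),\qquad
\langle n_c\rangle=H_N-\frac32+\frac2N-\frac{\frac32+\gamma+o(1)}{N^2}. \tag{3}$$

We first define the constants and prove that they are positive. Let $w(x)=x^{\nu-1}$ for $x>0$ and $w(x)=0$ otherwise, and let $W(x)=x_+^\nu/\nu$. The derivative $w'$ is a Dirac mass for $\nu=1$ and a step function for $\nu=2$. By [4] for $\nu=1$ and [6] for $\nu=2$, exactly one survival function $F$ solves the Mézard–Parisi equation

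$$F=e^{-G},\qquad G(x)=\int w(x+y)F(y)\,dy. \tag{4}$$

The equation shows that both tails of this law decay at least exponentially. With $f=-F'$ and $g=G'$ we have $f=gF$ and

$$g(x)=\int w(x+y)f(y)\,dy=\int w'(x+y)F(y)\,dy>0 .$$

Hence $\Pi(dv,du)=F(v)w'(u+v)F(u)\,dv\,du$ is a probability measure whose marginals both have density $f$. Define the kernels

$$\Gamma(x,y)=F(x)F(y)-\Pi(v>x,\ u>y),\qquad J(x,y)=\int\Gamma(x,z)w'(z+y)\,dz,$$

$$S(x,y)=\sqrt{F(x)}\,w(x+y)\sqrt{F(y)} .$$

With traces understood as cyclic integrals, put, for $\ell\ge2$,

$$b_\ell=\operatorname{tr}S^{2\ell}-\operatorname{tr}J^\ell,\quad c_\ell=\int g\,J^\ell F,\qquad
a_{2\ell}=2b_\ell,\quad a_{2\ell-1}=(2\ell-1)(b_\ell+c_\ell). \tag{5}$$

Under $\Pi$, the variable $v$ is stochastically decreasing in $u$. Indeed, $v=-u$ for $\nu=1$, and for $\nu=2$ its conditional density is proportional to $F(v)1_{v>-u}$. Therefore $0\le\Gamma(x,y)\le F(x)F(y)$, and so $0\le J(x,y)\le F(x)g(y)$. Since $\int gF=1$, we get $\operatorname{tr}J^\ell\le1$ and $c_\ell\ge0$.

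The kernel $S$ is symmetric and Hilbert–Schmidt, and the positive function $g\sqrt F$ is an eigenfunction with eigenvalue 1. As $S$ vanishes on a half-plane, it does not have rank one. Thus $\operatorname{tr}S^{2\ell}>1$, and every $a_k$ is positive.

The proof of the theorems has three steps. We write the law of $\sigma$ in terms of dual variables. For fixed dual variables, we find the effect of merging two cycles. Finally we find the limiting distribution of the dual variables.

Conditioning on an optimal basis goes back to Dyer, Frieze and McDiarmid [9], and the shortest-path coordinates below were used for independent entries by Mordant [7]. Multiply all entries, and $t_0$, by $(cN)^{1/\nu}$. Below $t_0$, the density and distribution function of an entry become

$$w_N(x)=\frac{w(x)}N\big(1+O(|x|N^{-1/2})\big),\qquad W_N(x)=\frac{W(x)}N\big(1+O(|x|N^{-1/2})\big).$$

By (H), for $s,t<t_0$,

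$$\mathbb P(d_{ij}>s,\ d_{ji}>t)=1-W_N(s)-W_N(t). \tag{6}$$

Give the arc $i\to j$ the length $d_{i,\sigma j}-d_{i,\sigma i}$. By optimality there is no negative circuit. Choose a root $o$ uniformly at random. Let $-v_i$ be the distance from $i$ to $o$, let $\tau i$ be the parent of $i\neq o$ in a tree of shortest paths to $o$, and put $u_i=d_{i,\sigma i}-v_i$. Then

$$u_i+v_j\le d_{i,\sigma j},\quad\text{with equality for } j=i\text{ and for }j=\tau i. \tag{7}$$

We call these $2N-1$ pairs $(i,j)$ *tight*. They form a spanning tree on the rows and columns. Replace $(u,v)$ by $(u-s,v+s)$, with $s$ chosen so that the median of $v$ is an independent uniform point of $[0,1]$. We call $\mathcal C=(o,\tau,u,v)$ the *certificate*, and set $\tau o=o$ when iterating $\tau$.

The following bounds come from expansion, as in [8, 10]. Put $\Lambda_m=\log(eN/m)$.

**Lemma 3.** *For each $R$ there is $C$ such that, with probability $1-O(N^{-R})$, for every $m$ the $m$-th largest of the $|u_i|$, of the $|v_i|$, and of the degrees of $\tau$ is at most $C\Lambda_m^4$.*

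*Proof.* Consider the property that any $m\le N/3$ rows contain entries at most $C_1\Lambda_m$ in at least $2m$ columns. By (6), it fails for a given $m$ with probability at most

$$\binom Nm\binom N{2m}e^{-m(N-2m-1)W_N(C_1\Lambda_m)}\le e^{(3-C_1/12)m\Lambda_m}.$$

Since $m\Lambda_m\ge\log N$, for large $C_1$ we may assume the property for all $m$, and also with rows and columns exchanged.

Order the values as $v_{(1)}\le\dots\le v_{(N)}$. By (7), $v_j-v_i\le d_{i,\sigma j}$, so $v_{(2m)}\le v_{(m)}+C_1\Lambda_m$. Iterating up to the median gives $v_{(m)}\ge-O(\Lambda_m^2)$. The column property bounds the upper values in the same way.

Next, $u_i\ge -v_i$. For $m\le N/3$, the $m$ rows with largest $u_i$ contain an entry at most $C_1\Lambda_m$ in a column with $v_j\ge v_{(m)}$. So the $m$-th largest $u_i$ is at most $C_1\Lambda_m-v_{(m)}$. Altogether, the $m$-th largest $|u_i|$ and $|v_i|$ are at most $C_2\Lambda_m^2$ for every $m$.

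The number of entries at most $2C_2\Lambda_m^2$ in $m$ given columns is a sum of independent Bernoulli variables, one for each pair, with mean $O(m\Lambda_m^4)$. By Chernoff's inequality and a union bound, we may assume that it never exceeds $C_3m\Lambda_m^4$. The case $m=1$ bounds the largest degree. In general, among the $2m$ columns of highest degree keep the $m$ with smallest $v_j$. All but $m$ of the arcs of $\tau$ entering them correspond to entries at most $2C_2\Lambda_m^2$. Hence the $2m$-th largest degree is $O(\Lambda_m^4)$. ∎

Call such certificates *regular*, and put $D=\log^9N$. For large $N$, the degrees, the $|u_i|$, the $|v_i|$ and the numbers $2W(u_i+v_j)$ are all below $D$. The notation $\tilde O(x)$ means at most $x$ times a power of $\log N$, uniformly over permutations and regular certificates.

For a regular certificate, all $u_i+v_j$ are below $t_0$. A further equality in (7) would impose a linear relation on entries below $t_0$. These belong to different pairs, so this has probability zero. Conversely, the equalities in (7), with strict inequality elsewhere, determine the optimum and the tree. The change of variables from the tight entries and the median to $(u,v)$ has Jacobian 1. If all $N^2$ entries were independent, the event $\sigma=\pi$ and the certificate would therefore have the joint density

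$$\Omega(\mathcal C)=\frac1N\prod_{\text{tight}}w_N(u_i+v_j)\prod_{\text{not tight}}\big(1-W_N(u_i+v_j)\big),$$

which is the same for every $\pi$. In particular, its total mass on regular certificates is at most $1/N!$.

Put $\chi_{ij}=1$ if $(i,j)$ is tight, and otherwise

$$\chi_{ij}=-\frac{W_N(u_i+v_j)}{1-W_N(u_i+v_j)}\in[-D/N,0].$$

In our ensemble, the joint density on regular certificates is exactly $\Omega(\mathcal C)L(\pi)$, where

$$L(\pi)=\prod_z(1-\chi_{\pi z,z})\prod_{\{z,y\}}(1-\chi_{\pi z,y}\,\chi_{\pi y,z}). \tag{8}$$

The first product accounts for the infinite diagonal. The second runs over pairs of transposed entries. If both entries are tight, the factor is 0, as (H) requires. If one is tight, the factor cancels the term $1-W_N$ of the other, which is automatically large. If neither is tight, the factor converts the product of their two terms into (6). Note that $0\le L\le e^{3D}$, and that $L(\pi)=0$ for $\pi\notin\mathcal D$.

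For a bijection $\phi$ of $\{1,\dots,N\}$, replace each $\chi_{ab}$ in (8) by $\chi_{\phi a,\phi b}$. We say that *position* $a$ carries the *label* $\phi a$. Let $Z(\pi)$ be the average of (8) over all $\phi$. It depends on $\mathcal C$ and on the cycle type of $\pi$. If $\mathcal G$ is a set of regular certificates invariant under relabeling, then

$$q(\pi):=\mathbb P(\sigma=\pi,\ \mathcal C\in\mathcal G)=\int_{\mathcal G}\Omega(\mathcal C)\,Z(\pi). \tag{9}$$

We now fix a regular certificate and $\pi\in\mathcal D$. Write (8) as $\prod_I(1-\xi_I)$, where $I$ runs over the sets of one or two positions, which we call *items*. A *cell* is an ordered pair of distinct positions. Since $\chi_{aa}=1$, there are three kinds of item:

- A *short arrow* $I=\{z\}$ has $\xi_I=\chi_{\pi z,z}$.
- A *long arrow* $I=\{z,\pi z\}$ has $\xi_I=\chi_{\pi^2z,z}$.
- Any other item is a *chord*. It uses two cells, on four distinct positions.

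Different items use different cells. Each position occurs in $O(1)$ arrows and $O(N)$ chords.

For a set $B$ of bounded size, let $L_B=\prod_{I\cap B=\emptyset}(1-\xi_I)$. When $L_B$ is not identically zero, let $\langle\cdot\rangle_B$ be the average over $\phi$ with weights proportional to $L_B$. Let $\langle\cdot\rangle_0$ be the unweighted average. We compare the two by the method of switchings [11].

**Lemma 4.** *Let $Y$ be the product of $\chi$ over $r$ distinct cells, with $r$ bounded. Then $\langle|Y|\rangle_B$ and $\langle|Y|\rangle_0$ are $\tilde O(N^{-r})$. If none of these cells occurs in $L_B$, then*

$$\langle Y\rangle_B=\langle Y\rangle_0+\tilde O(N^{-r-1}).$$

*Proof.* Call an item *full* if all its cells are tight, that is, if $\xi_I=1$. The rows and columns of $|\chi|$ have sums $\tilde O(1)$. So, for any labeling, the sum of $|\xi_I|$ over the non-full items using a given position is $\tilde O(1/N)$. Exchanging two labels therefore changes a nonzero $L_B$ by a factor $1+\tilde O(1/N)$, unless it creates a full item.

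Suppose that $L_B(\phi)>0$ and that exchanging the labels at $a$ and $b$ makes an item of $L_B$ full. Join each $z$ to $\pi z$, and join the ends of each cell that is tight under $\phi$. This graph has degrees $\tilde O(1)$. If the item is an arrow, then $a$ and $b$ are within distance 3. If it is a chord $\{z,y\}$, they are within distance 4, unless $\{a,b\}$ is $\{z,y\}$ or $\{\pi z,\pi y\}$. In those two cases the item $\{z\}$ was already full, which is impossible. Thus, given $\phi$ and $a$, only $\tilde O(1)$ choices of $b$ create a full item.

Among labelings with $\phi a=i$, the map $(\phi,b)\mapsto\phi\circ(a\,b)$ is injective. Consequently, under the weights $L_B$,

$$\mathbb P\big(\phi a=i\mid\text{the labels of boundedly many other positions}\big)\le 2/N. \tag{10}$$

A set of $r'$ cells can be entirely tight only if it forms a forest. If the forest has $n$ components, it has $n+r'$ positions and at most $N^nD^{r'}$ suitable labelings. By (10), it is entirely tight with probability $\tilde O(N^{-r'})$. The same holds without weights. Since $|\chi|\le D/N$ on non-tight cells, the first claim follows.

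For the second claim, let $U$ be the set of positions in $Y$ and put $B'=B\cup U\cup\pi^{-1}U$. No item of $L_{B'}$ uses a position of $U$. We have $|L_B-L_{B'}|\le 2L_{B'}\sum|\xi_I|$, where the sum runs over $O(1)$ arrows and $O(N)$ chords whose cells are not in $Y$. The first claim, applied in the numerator and in the denominator, gives $\langle Y\rangle_B=\langle Y\rangle_{B'}+\tilde O(N^{-r-1})$.

Under the weights $L_{B'}$, condition on the labels of $U$, and exchange one of them with a specified label $i'$ not used in $U$. By (10), the probability that $i'$ sits at a given position $b$ and that a given item using $b$ becomes full is $\tilde O(N^{-2})$ for an arrow and $\tilde O(N^{-3})$ for a chord. Summing over $b$ and over the items gives $\tilde O(1/N)$. So the new labeling of $U$ is at least $1-\tilde O(1/N)$ times as likely as the old one. Any two labelings of $U$ are joined by boundedly many such exchanges. They are therefore all equally likely up to a factor $1+\tilde O(1/N)$, which proves the second claim. ∎

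Let $T$ be the matrix with $T_{i,\tau i}=1$ for $i\ne o$ and all other entries zero. Put

$$\omega_{ij}=W(u_i+v_j)/N,\qquad \kappa=T-\omega,\qquad E_{ij}=1/N,\qquad Q=1-E,$$

$$A_{2\ell}=2\operatorname{tr}(Q\kappa)^\ell,\qquad A_{2\ell-1}=(2\ell-1)\operatorname{tr}\big[(Q\kappa)^\ell(1+E\kappa)\big]. \tag{11}$$

The next proposition contains the exact cancellation that produces the exponents of Theorem 1.

**Proposition 5.** *Fix $\ell\ge2$. Let $\pi'$ be obtained from $\pi\in\mathcal D$ by merging a cycle of length $k\ge2\ell-1$ with another cycle of length greater than $2\ell$. Then*

$$Z(\pi)=Z(\pi')\times\begin{cases}1+(-1)^\ell A_kN^{-\ell}+\tilde O(N^{-\ell-1/2}),&k\le2\ell,\\[2pt] 1+\tilde O(N^{-\ell-1}),&k>2\ell.\end{cases}$$

*Proof.* Choose $x$ in the first cycle and $y$ in the second. Put $x_j=\pi^jx$, $y_j=\pi^jy$ and $n=\min(k,2\ell+1)$. Call $\{x_j,y_j\}$ *level* $j$, for $0\le j<n$, and let $B$ be the union of the levels. Define

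$$\pi_j=\pi\circ(x_j\,y_j),\qquad s_j=(x_1\,y_1)\cdots(x_j\,y_j).$$

We may take $\pi'=\pi_0$, and then $s_j\pi_js_j=\pi'$.

The weight $L_B$ is the same for $\pi$ and $\pi'$. It is invariant under $\phi\mapsto\phi\circ s_j$, because $s_j$ moves only positions of $B\cap\pi B$. If $L_B$ vanishes identically, so do $Z(\pi)$ and $Z(\pi')$. Otherwise,

$$\frac{Z(\pi)}{\langle L_B\rangle_0}=\sum_{|\mathcal M|\le\ell}(-1)^{|\mathcal M|}\Big\langle\prod_{I\in\mathcal M}\xi_I\Big\rangle_B+\tilde O(N^{-\ell-1}), \tag{12}$$

where $\mathcal M$ runs over families of items that meet $B$. To see this, apply Taylor's formula to $t\mapsto\prod(1-t\xi_I)$ over these items. The negative $\xi_I$ have sum $\tilde O(1/N)$, so the remainder is at most $2\sum_{|\mathcal M|=\ell+1}\prod|\xi_I|$, and Lemma 4 bounds its average. The same lemma shows that (12) equals $1+\tilde O(1/N)$. All this also holds for $\pi'$.

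Call a family *blocking* if the union of its items meets every level. If $\mathcal M$ is not blocking, let $j$ be the first level it misses. Its product is the same for $\pi$ and for $\pi_j$. By the invariance of $L_B$, its average equals that of the family $s_j\mathcal M$ for $\pi'$. The map $\mathcal M\mapsto s_j\mathcal M$ is an involution on non-blocking families, so these cancel exactly in $Z(\pi)-Z(\pi')$.

An item meets at most two levels. If $k>2\ell$, no family in (12) is blocking, and we are done. If $k\le 2\ell$, each blocking family in (12) has exactly $\ell$ items, and Lemma 4 lets us replace $\langle\cdot\rangle_B$ by $\langle\cdot\rangle_0$ with total error $\tilde O(N^{-\ell-1})$.

With the same error we may assume that every chord is $\{z,z'\}$ with $z\in B$ and $z'\notin B$, and that $z',\pi z'$ occur nowhere else in the product. Indeed, only $O(N^{r-1})$ families with $r$ chords violate this, and each contributes $\tilde O(N^{-\ell-r})$. Replacing each chord $\{z,z'\}$ by $\{z\}$ gives a blocking family of arrows. These arrows are distinct, since fewer than $\ell$ items cannot block. So, up to $\tilde O(N^{-\ell-1})$, the blocking families contribute $(-1)^\ell$ times the sum, over blocking families of $\ell$ arrows, of

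$$\Phi=\Big\langle\prod_{\text{long }(a,b)}\chi_{ab}\prod_{\text{short }(a,b)}\big(\chi_{ab}+N\chi_{aa'}\chi_{b'b}\big)\Big\rangle_0 .$$

Here each short arrow receives its own new positions $a',b'$.

The number $\Phi$ depends only on the kinds of the arrows and on which of their ends coincide. The involution preserves these data. In the difference between $\pi$ and $\pi'$ we may therefore sum $\Phi$ over *all* families of $\ell$ arrows.

We evaluate this difference by Möbius inversion, as in the counting of graph homomorphisms [12]. Sum over ordered lists of $\ell$ arrows, put $\Phi=0$ when an arrow is repeated, and divide by $\ell!$. For given kinds, $\Phi$ is a function of the partition $\mathcal P$ of the $2\ell$ ends into coinciding groups. Write $\Phi(\mathcal P)=\sum_{\mathcal Q}\hat\Phi(\mathcal Q)$, where $\mathcal Q$ runs over the refinements of $\mathcal P$. The sum over lists becomes $\sum_{\mathcal Q}\hat\Phi(\mathcal Q)h_\pi(\mathcal Q)$, where $h_\pi(\mathcal Q)$ counts the lists having at least the coincidences in $\mathcal Q$.

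Glue the arrows according to $\mathcal Q$, giving short arrows length 1 and long arrows length 2. Then $h_\pi(\mathcal Q)$ is a product over connected components. Each component contributes the number of positions whose cycle length in $\pi$ divides the signed length of every circuit of the component.

These signed lengths are at most $2\ell$ in absolute value. Hence $h_\pi=h_{\pi'}$ unless some circuit has signed length $\pm k$. That forces the $\ell$ arrows to form one directed circuit, with no short arrow if $k=2\ell$ and with exactly one if $k=2\ell-1$. In this case $h_\pi-h_{\pi'}=k$. The number of such choices of kinds and partition is $(\ell-1)!$ for even $k$ and $\ell!$ for odd $k$. The difference is therefore $2\hat\Phi$ or $k\hat\Phi$, respectively, where

$$\hat\Phi=\sum_{V}(-1)^{|V|}\,\Phi(\text{the circuit cut at the vertices in }V). \tag{13}$$

In each term of (13) the cells form a directed circuit or disjoint directed paths. Off the diagonal, $|\chi-\kappa|\le\tilde O(N^{-1/2})(T+\omega)$. So replacing $\chi$ by $\kappa$ changes (13) by $\tilde O(N^{-\ell-1/2})$.

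We may then allow labels to repeat, at a cost $\tilde O(N^{-\ell-1})$. A repetition between two paths loses a free label, and the row and column sums of $|\kappa|$ are $\tilde O(1)$. A repetition within a path or circuit creates an additional closed walk. Such a walk has weight $(|\kappa|^r)_{ii}=\tilde O(1/N)$, because $T$ has no closed walks.

With unrestricted labels, an uncut vertex inserts the identity matrix, a cut vertex inserts $E$, a long arrow inserts $\kappa$, and a short arrow inserts $\kappa+\kappa E\kappa$. Thus (13) is $N^{-\ell}$ times the corresponding trace in (11), up to the stated errors. ∎

It remains to find the limit of $A_k$. For a law $\rho$ with finite second moment, put

$$G_\rho(x)=\int W(x+y)\rho(dy),\quad g_\rho(x)=\int w(x+y)\rho(dy),\quad F_\rho=e^{-G_\rho},\quad f_\rho=g_\rho F_\rho .$$

Let $\Psi\rho$ be the law with density $f_\rho$. Equation (4) describes the fixed point of $\Psi$. We need the points of period two, which we find by a sliding comparison in the spirit of [6].

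**Lemma 6.** *If $\Psi^2\rho=\rho$, then for some $a$ the survival functions of $\rho$ and $\Psi\rho$ are $F(\cdot-a)$ and $F(\cdot+a)$.*

*Proof.* Call these survival functions $F_1$ and $F_2$. They satisfy $-\log F_2(x)=\int w(x+y)F_1(y)\,dy$, and the same equation with the indices exchanged. In particular, both laws have exponentially decaying tails.

For $\nu=1$, differentiation shows that $F_2(x)+F_1(-x)$ is constant, hence equal to 1. Then $F_2'=-F_2(1-F_2)$, which gives the translates of $F(x)=1/(1+e^x)$.

For $\nu=2$, let $m_0,m_1,m_2$ be the means of the laws given by $F,F_1,F_2$. As $x\to+\infty$, we have $-\log F_2(x)=\frac12(x+m_1)^2+O(1)$, and similarly for $F_1$ and $F$. Consider the inequality

$$F_1(x)\ge F(x-a). \tag{14}$$

If $a<m_0-m_2$, it holds near $+\infty$. If $a<m_1-m_0$, then $F_2(y)<F(y+a)$ for large $y$. Since $F_1(x)$ depends only on the values $F_2(y)$ with $y>-x$, (14) then holds near $-\infty$. So for $a<a^*:=\min(m_0-m_2,m_1-m_0)$ it holds outside a compact set. Decreasing $a$ further makes it hold everywhere.

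Take the largest $a$ for which (14) holds everywhere, and suppose that it is not an identity. Then $m_1>m_0+a$, and $F_2\le F(\cdot+a)$ with strict inequality near $+\infty$. Hence $m_2<m_0-a$, and (14) is strict at every $x$. Since $a<a^*$, we can increase $a$ slightly, which is a contradiction. ∎

**Proposition 7.** *For all $R$ and $\ell$ there are sets $\mathcal G_N$ of regular certificates, invariant under relabeling, such that $\mathbb P(\mathcal C\notin\mathcal G_N)=O(N^{-R})$ and $A_k\to-a_k$ uniformly on $\mathcal G_N$ for $3\le k\le2\ell$.*

*Proof.* Write $\theta_i=(u_i,v_i)$. Let $\hat\rho$ be the empirical law of the $v_i$, and let $\rho$ be their empirical law after rounding up to multiples of $N^{-1/2}$. Regular certificates produce only $e^{\tilde O(\sqrt N)}$ different $\rho$. Define

$$\mathsf P_{ij}=\frac{w(u_i+v_j)}{Ng_{\hat\rho}(u_i)},\qquad \mu_\rho(u,v)=f_\rho(u)\,w(u+v)\,F_{\Psi\rho}(v).$$

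The matrix $\mathsf P$ is stochastic; rows with zero denominator are defined arbitrarily. The function $\mu_\rho$ is a probability density with $v$-marginal $\Psi^2\rho$.

On regular certificates the density of $\mathcal C$ is at most $e^{3D}N!\,\Omega$. By Stirling's formula, this is at most

$$e^{\tilde O(\sqrt N)}\,e^{-N}\prod_{i\ne o}f_{\hat\rho}(u_i)\,w(u_i+v_i)\,\mathsf P_{i,\tau i}.$$

Rounding up gives $f_{\hat\rho}(u_i)\le e^{\tilde O(N^{-1/2})}f_\rho(u_i)$. It also gives

$$\frac1N\sum_iG_{\Psi\rho}(v_i)\le\int G_{\Psi\rho}\,d\rho=\int G_\rho f_\rho=1,$$

so that $e^{-N}\le\prod_{i\ne o}F_{\Psi\rho}(v_i)$. The density of $\mathcal C$ is therefore at most

$$e^{\tilde O(\sqrt N)}\prod_{i\ne o}\mu_\rho(\theta_i)\,\mathsf P_{i,\tau i}. \tag{15}$$

For fixed $\rho$ and $o$, this is $e^{\tilde O(\sqrt N)}$ times the density of a reference law. Under that law the $\theta_i$, $i\ne o$, are independent with density $\mu_\rho$, and $\theta_o$ is uniform on $[-D,D]^2$. Given $\theta$, the $\tau i$ are chosen independently according to $\mathsf P$.

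Fix a dense sequence among the compactly supported continuous functions $\mathbb R^2\to[0,1]$. Let $\mathcal G_N$ consist of the regular certificates such that, for all $\psi,\psi_0,\dots,\psi_r$ among the first $N$ of these functions and all $0\le r\le\ell$,

$$\Big|\frac1N\sum_i\psi(\theta_i)-\int\psi\,\mu_\rho\Big|\le N^{-1/5}, \tag{16}$$

$$\Big|\frac1N\sum_i\psi_0(\theta_i)\cdots\psi_r(\theta_{\tau^ri})\big[\psi(\theta_{\tau^{r+1}i})-(\mathsf P\psi)_{\tau^ri}\big]\Big|\le N^{-1/5}. \tag{17}$$

Under a reference law, the probability of being regular and violating one given condition is at most $\exp(-N^{3/5-o(1)})$. For (16) this is Hoeffding's inequality.

For (17), color the indices other than $o$ independently and uniformly with $0,\dots,r$. Keep only the terms in which $\tau^si$ has color $s$ for each $s\le r$. Condition on $\theta$, on the colors, and on $\tau$ at colors below $r$. The retained sum has the form $\sum_jn_j[\psi(\theta_{\tau j})-(\mathsf P\psi)_j]$, over $j$ of color $r$, and its terms are independent and centered. Replace $n_j$ by $\min(n_j,D^r)$, which changes nothing for regular certificates. The moment generating function is then at most $\exp(t^2ND^{2r}/2)$. By Jensen's inequality the same bound holds for the average over colorings. For a regular certificate, that average is $(r+1)^{-r-1}$ times the sum in (17), apart from the $\tilde O(1)$ paths that meet $o$. This gives the claimed bound.

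Since $3/5>1/2$, this bound absorbs the factor in (15) and the union over $\rho$, $o$ and the conditions. With Lemma 3 we obtain $\mathbb P(\mathcal C\notin\mathcal G_N)=O(N^{-R})$.

Now take any sequence of certificates from $\mathcal G_N$. Regularity bounds all empirical moments of the $\theta_i$ and of the degrees. By Cauchy–Schwarz, it also bounds those of $\theta_{\tau^ri}$ for each fixed $r$. Along a subsequence, the empirical law of the $\theta_i$ converges, with all moments, to a law $\mu$ with some $v$-marginal $\rho_\infty$.

Then $\mu_\rho\to\mu_{\rho_\infty}$ almost everywhere. For the factor $F_{\Psi\rho}$ this follows by dominated convergence from $F_\rho\le e^{-W/2}$, which holds because the median is nonnegative. Scheffé's lemma and (16) give $\mu=\mu_{\rho_\infty}$, so $\Psi^2\rho_\infty=\rho_\infty$. By Lemma 6, after a shift that leaves every $u_i+v_j$ unchanged,

$$\mu(u,v)=f(u)\,w(u+v)\,F(v).$$

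The marginals of $\mu$ are $f(u)G(u)$ and $f(v)$.

The numerator and denominator of $\mathsf P\psi$ are monotone in $u$ and have continuous limits, so they converge locally uniformly. The limit of the denominator is $g>0$. By (17) and induction on $r\le\ell+1$, the empirical law of $(\theta_i,\theta_{\tau i},\dots,\theta_{\tau^ri})$ converges with all moments. The limit is the Markov chain that starts from $\mu$ and has transition density $w(u+v')/g(u)$ with respect to $\mu$.

Consider $A_{2\ell-1}$ and $A_{2\ell}$; smaller indices are treated in the same way. Expand (11) into words in $T$, $\omega$ and $E$. The word $T^\ell$ has trace zero. Cut any other word at its letters $\omega$ and $E$. Up to $o(1)$, its trace is the integral of a continuous function of polynomial growth against a product of the empirical laws just considered. So the limit is obtained by replacing $T,\omega,E$ with the kernels $w(u+v')/g(u)$, $W(u+v')$ and $1$, acting with respect to $\mu$, and omitting the word $T^\ell$. The omitted word would have the value $\operatorname{tr}S^{2\ell}$.

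In the cyclic integral with that word restored, each $\kappa$ becomes

$$\frac{w(u+v')}{g(u)}-W(u+v')=\frac1{f(u)}\,\partial_u\big[F(u)W(u+v')\big].$$

Between two such factors stands a density for $(v,u)$. It is $F(v)w(u+v)f(u)$ for the identity matrix and $f(v)G(u)f(u)$ for $E$. Integrating by parts in each $u$ turns $\kappa$ into $-W(u+v')$, and turns these two densities into $\Pi$ and $f\otimes f$. The boundary terms vanish, since $F$ decays exponentially and $W$ vanishes on the negative axis.

Next write $W(u+v')=\iint_{y<u,\ x<v'}w'(x+y)\,dx\,dy$ and integrate out all the variables $u,v$. This turns $\kappa$ into $-w'(x+y)$, $E$ into $F\otimes F$, and $Q$ into $-\Gamma$. Hence

$$\operatorname{tr}(Q\kappa)^\ell\to\operatorname{tr}J^\ell-\operatorname{tr}S^{2\ell}=-b_\ell,\qquad \operatorname{tr}\big[(Q\kappa)^\ell E\kappa\big]\to-c_\ell .$$

These limits do not depend on the sequence or the subsequence, so the convergence is uniform on $\mathcal G_N$. ∎

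*Proof of Theorems 1 and 2.* Fix $K\ge2$, put $\ell=\lceil(K+1)/2\rceil$, and use (9) with $\mathcal G=\mathcal G_N$ and $R=\ell+3$. Then $\sum_\pi|\mathbb P(\sigma=\pi)-q(\pi)|=O(N^{-R})$.

The mean of $2^{n_c}$ over $S_N$ is $N+1$, and $q(\pi)\le e^{3D}/N!$. So the permutations with $n_c>D^2$ have superpolynomially small mass, both for $q$ and for the uniform law. Let $\mathcal D'$ consist of the $\pi\in\mathcal D$ with $n_c\le D^2$.

For $\pi\in\mathcal D'$, merge the cycles longer than $K$ one at a time into the longest, and call the result $\hat\pi$. Its cycle type depends only on $p_3,\dots,p_K$. Proposition 5 and (9) give

$$q(\pi)=q(\hat\pi)\Big[1+\frac{(-1)^\ell}{N^\ell}\sum_{K<k\le2\ell}\bar A_k\,p_k(\pi)+\tilde O(N^{-\ell-1/2})\Big]. \tag{18}$$

Here $\bar A_k$ is the average of $A_k$ over $\mathcal G_N$ with weight $\Omega Z(\hat\pi)$. It depends on $\pi$ only through the type of $\hat\pi$, and it tends uniformly to $-a_k$ by Proposition 7.

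Use this first with $K=2$, so that $\hat\pi$ is a tour. Under the uniform law on $\mathcal D$, the mean of $p_k$ is $1/k$ up to a superexponentially small error, for fixed $k\ge3$. Normalizing (18) gives, on $\mathcal D'$,

$$q(\pi)=\frac1{|\mathcal D|}\Big[1+\frac{\bar A_3(p_3-\frac13)+\bar A_4(p_4-\frac14)}{N^2}+\tilde O(N^{-5/2})\Big]. \tag{19}$$

The distance to the uniform law on $\mathcal D$ is thus $O(N^{-2})$. Summing (19) over the $(N-1)!$ tours gives the formula for $P_N$.

Let $e_N$ be the mean of $n_c$ under the uniform law on $\mathcal D$, which is given by (2). Removing a marked $k$-cycle shows that, under this law,

$$\operatorname{Cov}(n_c,p_k)=\langle p_k\rangle(1+e_{N-k}-e_N)\to1/k .$$

Multiplying (19) by $n_c-e_N$ and summing completes the proof of (3).

For Theorem 1, take $K=k-1$ in (18). The two conjugacy classes involved have size of order $N!/N$, and $\mathbb P(\sigma=\pi)$ is constant on each. So on these classes it differs from $q(\pi)$ by $O(N^{1-R}/N!)$, which is negligible by (19).

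For the upper bound on $\Delta_K$, give $\pi$ the weight $q(\hat\pi)$ if $\pi\in\mathcal D$ and $p_3+\dots+p_K\le D^2-1$, and weight zero otherwise. These weights depend only on $p_1,\dots,p_K$. By (18) and (19), they differ from $q$ by $O(N^{-\ell})$ in total, and this remains true after normalization.

For the lower bound, consider two subsets of $\mathcal D'$. In the first there is no cycle of length at most $2\ell$. In the second there is exactly one, of length $K+1$. By the Poisson limit for short cycles, each subset contains a proportion of $S_N$ bounded away from zero. Any law whose weights depend only on $p_1,\dots,p_K$ is constant on their union. By (18) and (19), the values of $q$ on the two subsets differ by $(a_{K+1}+o(1))N^{-\ell}/|\mathcal D|$. Since $a_{K+1}>0$, the distance $\Delta_K$ is at least a constant times $N^{-\ell}$. For $K=2$ this applies in particular to the uniform law on $\mathcal D$. ∎

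For $\nu=1$ the constants can be evaluated. Put $s=1-F(x)$, so that $g=s$ and $dx=ds/(s(1-s))$. The kernel $S$, of a kind familiar from the finite-size analysis in [3], is unitarily equivalent to $h\mapsto\int_{1-s}^1h(t)\,dt/t$ on $L^2(ds/s)$. This operator sends $s^n$ to $(1-(1-s)^n)/n$. The powers $s,s^2,\dots$ span a dense subspace, so the eigenvalues are $(-1)^{n+1}/n$ for $n\ge1$.

The kernel $J$ becomes $\min(s,t)-st$ on $L^2(ds/(s(1-s)))$, which is the operator of Anderson and Darling [13]. If $\mathcal L_n$ is the Legendre polynomial on $[0,1]$ with $\mathcal L_n(1)=1$, its eigenfunctions are $\varphi_n=s(1-s)\mathcal L_n'(s)$, with eigenvalues $1/(n(n+1))$. Integration by parts gives

$$\|\varphi_n\|^2=\frac{n(n+1)}{2n+1},\qquad \int g\varphi_n\,dx=1,\qquad \int F\varphi_n\,dx=(-1)^{n+1}.$$

The functions $JF=-s\log s$ and $Jg=-(1-s)\log(1-s)$ are square integrable, so Parseval's identity applies to them. We obtain

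$$b_\ell=\zeta(2\ell)-\sum_{n\ge1}\frac1{n^\ell(n+1)^\ell},\qquad c_\ell=\sum_{n\ge1}\frac{(-1)^{n+1}(2n+1)}{n^{\ell+1}(n+1)^{\ell+1}} .$$

In particular, $b_2=3-2\zeta(2)+\zeta(4)$ and $c_2=\int_0^1\log s\,\log(1-s)\,ds=2-\zeta(2)$. For antisymmetric matrices with uniform entries this gives

$$a_3=3.442\ldots,\qquad a_4=1.584\ldots,\qquad \gamma=\tfrac{13}2-4\zeta(2)+\tfrac32\zeta(4)=1.543\ldots$$

For the ensemble (1) we have no closed form, but the constants (5) are positive and are the same for every $\lambda\in[-1,0)$.

In conclusion, for fixed $\lambda<0$ the uniform description of [1] is correct through order $1/N$ and fails at order $N^{-2}$. Of the eleven coefficients computed there for $\langle n_c\rangle$, the first is exact and the second is not, and tours are strictly more likely than $e^{3/2}/N$ for all large $N$. Cycles of lengths 3 and 4 are disfavored at order $N^{-2}$, those of lengths 5 and 6 are favored at order $N^{-3}$, and the pattern continues with alternating signs. An ansatz of the type proposed in [2] can therefore be improved by exactly one power of $N$ for every two further cycle lengths it includes. Our results do not cover $\lambda>0$, or $\lambda$ tending to zero with $N$.
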